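# A SHORT PROOF OF CLUSTER RECOVERY BY GEOMETRIC MODULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric modularity scores a clustering without using labels, and so can be used to choose the radius of DB-SCAN. The paper that introduced it proves that on regular, well-separated data the planted clustering has the highest score, and deduces a recovery guarantee for the tuned algorithm. We derive both results, for the full range of the resolution parameter, from one threshold property of the data and one chain of inequalities. The splitting, merging and reachability arguments of the original proof are no longer needed. The original DB-SCAN guarantee is printed with a condition on minPoints that makes it false. We prove it for exactly those values of minPoints for which its conclusion can hold.

## 1 INTRODUCTION

Clustering algorithms are usually run on unlabeled data, which makes their hyper-parameters hard to choose. A standard example is the radius $\varepsilon$ of DB-SCAN (Ester et al., 1996), recalled in Algorithm 1. The manuscript *Clustering Data with Geometric Modularity* (Anonymous, n.d.), cited below as [GM], proposes to try several radii and keep the output that maximizes a quality measure called *geometric modularity*. We call this procedure *tuned* DB-SCAN.

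The main theorem of [GM] says that on regular, well-separated instances the planted clustering maximizes this measure. Its proof is an exchange argument. One lemma shows that the score rises when a mixed cluster is split, and a second shows that it rises when two pieces of a planted cluster are merged. A third lemma analyzes reachability in DB-SCAN to obtain a guarantee for the tuned algorithm.

---

**Algorithm 1:** DB-SCAN, in the form analyzed in [GM]

**Input:** points $\mathbf{x}_1,\dots,\mathbf{x}_n$, a radius $\varepsilon$, and a number minPoints.

1. Call $i$ *core* if the ball $B_\varepsilon(i)=\{j:\|\mathbf{x}_i-\mathbf{x}_j\|\le\varepsilon\}$ has at least minPoints elements.
2. Draw an arc from each core $i$ to every element of $B_\varepsilon(i)$, including $i$ itself.
3. Link two indices if both can be reached along arcs from the same core index.
4. Return the connected components of the links. Outliers count as singletons.

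---

**Our Results**: We prove both guarantees by treating them as the same fact. DB-SCAN compares the distance between two points with a fixed radius $\varepsilon$. Geometric modularity compares it with a radius $r_{ij}$ that depends on the pair. On well-separated data, every radius in a certain interval classifies every pair correctly, and regularity places all the $r_{ij}$ in that interval. The planted clustering therefore maximizes each term of the objective separately (Theorem 3.2). For $\varepsilon$ in the same interval, the balls of DB-SCAN are already the planted clusters (Theorem 3.4).

The proofs are in Appendix A and use no outside results. We also correct the condition on minPoints in [GM] and show that the corrected condition is necessary (Proposition 3.5).

**Additional related work**: The only earlier proof of these guarantees that we know is in Appendix C of [GM]. Both estimates we use, on the diameter of a cluster and on the quantity $D_iD_j/Z$ defined below, appear inside that proof. Our contribution is the shorter route from these estimates to the theorems.

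Optimizing pair by pair is the trivial case of correlation clustering (Bansal et al., 2004), in which some partition agrees with the sign of every pair. Graph modularity (Newman, 2006) is known to be a weighted correlation clustering objective; see Veldt et al. (2017), and Gösgens et al. (2023) for a related description by vectors indexed by pairs. An earlier split-and-merge argument for graph modularity appears in van Laarhoven & Marchiori (2014). Clusterings whose inner distances are all smaller than their cross distances are a standard notion, called *perfect* by Ackerman & Dasgupta (2014). The data model of [GM] is adapted from Arora et al. (2018).

## 2 GEOMETRIC MODULARITY

Let $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathbb{R}^m$. We identify points with their indices, so a clustering is a partition of $[n]$. Put

$$d_{ij}=\|\mathbf{x}_i-\mathbf{x}_j\|^2,\qquad D_i=\sum_j d_{ij},\qquad Z=\sum_i D_i .$$

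For a resolution $\rho>0$, [GM] defines the geometric modularity of a partition $\mathcal{S}$ as

$$G^\rho(\mathcal{S})=\sum_{S\in\mathcal{S}}\ \sum_{i,j\in S}\left(r_{ij}^2-d_{ij}\right),\qquad\text{where we write}\quad r_{ij}=\sqrt{\rho\,\frac{D_iD_j}{Z}} .$$

**Basic Properties of Geometric Modularity**: The $n^2$ terms $r_{ij}^2-d_{ij}$ do not depend on $\mathcal{S}$. The partition only selects which of them are added up, and different partitions select different sets of pairs.

## 3 THEORETICAL INSIGHTS

This section states the model and the two guarantees:

1. Theorem 3.2: the planted clustering is the unique maximizer of $G^\rho$ (Theorem 3.2 of [GM]).
2. Theorem 3.4: tuned DB-SCAN returns the planted clustering (Theorem 3.6 of [GM], corrected).

**Beyond-worst-case instances**: We use the model of [GM] unchanged. Throughout, $\eta$ and $1+\gamma$ are positive.

**Definition 3.1** (Well-separated, regular data). *Let $\mathcal{C}=\{C_1,\dots,C_k\}$ be a partition of $[n]$ into clusters of size at least $0.1n/k$. The instance is $\eta$-regular and $\gamma$-well-separated if the following hold at some scale $b>0$.*

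1. *Regularity: $\eta^{-1}nb^2\le D_i\le\eta nb^2$ for every $i$.*
2. *Separation: points of different clusters are at distance at least $(1+\gamma)b$, and each point of a cluster $C_\ell$ is within distance $b/4$ of at least $0.51|C_\ell|$ other points of $C_\ell$.*

From now on we fix such an instance, with planted clustering $\mathcal{C}$ and scale $b$, and let $I$ be the open interval

$$I=\big(\,b/2,\ (1+\gamma)b\,\big).$$

**Structural properties of beyond-worst-case instances**: The main theorem compares $\mathcal{C}$ with all partitions, into any number of parts.

**Theorem 3.2.** *If $\eta^3/4<\rho<(1+\gamma)^2\eta^{-3}$, then $G^\rho(\mathcal{C})>G^\rho(\mathcal{S})$ for every partition $\mathcal{S}\ne\mathcal{C}$.*

The only lemma we need says that any radius in $I$ decides whether two points share a cluster.

**Lemma 3.3.** *For all $r\in I$ and $i,j\in[n]$, the number $r^2-d_{ij}$ is positive if $i$ and $j$ lie in the same cluster of $\mathcal{C}$, and negative otherwise.*

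**Geometric modularity for tuning DB-SCAN**: Theorem 3.2 uses the lemma with $r=r_{ij}$. Using it with $r=\varepsilon$ gives the algorithmic guarantee.

**Theorem 3.4.** *Let $\rho$ be as in Theorem 3.2 and let $\mathrm{minPoints}\le\min_\ell|C_\ell|$. Run Algorithm 1 for any set of radii that meets $I$. Then $\mathcal{C}$ is among the outputs, and it is the only output that maximizes $G^\rho$.*

The statement in [GM] leaves the set of radii unspecified. Its proof uses a radius in $[b,(1+\gamma)b)$, which is a subset of $I$.

The statement in [GM] also asks that $\mathrm{minPoints}\ge0.51|C_\ell|$ for all $\ell$. Its proof needs the reverse inequality, and Theorem 3.4 covers that case. The printed condition allows arbitrarily large values of minPoints, for which recovery fails.

**Proposition 3.5.** *If $\mathrm{minPoints}>\min_\ell|C_\ell|$, then Algorithm 1 does not output $\mathcal{C}$ for any radius.*

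For an example, take the six vertices of a right prism of height $6$ over an equilateral triangle of side $1$, with the two triangles as clusters. Every $D_i$ equals $1+1+36+37+37=112$. Definition 3.1 holds with $\eta=1$, $b^2=56/3$ and $(1+\gamma)^2=27/14$, so $\rho=1$ is admissible. The value $\mathrm{minPoints}=4$ meets the printed condition. Yet DB-SCAN returns six outliers if $\varepsilon<6$ and a single cluster if $\varepsilon\ge6$.

**Discussion**: The original proof modifies a partition in two different ways, computes the change in $G^\rho$ for each, and combines the two to rule out every partition other than $\mathcal{C}$. It then repeats its common-neighbor argument to establish reachability. The proof below modifies no partition, and it uses the common-neighbor argument once. Reachability needs no analysis, because the arcs of DB-SCAN already form an equivalence relation.

The radii $r_{ij}$ also show how to find a point of $I$ without knowing $b$. Under the hypothesis of Theorem 3.2 they all lie in $I$, by (1) below. Hence so does their root mean square,

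$$\Big(\frac1{n^2}\sum_{i,j}r_{ij}^2\Big)^{1/2}=\frac{\sqrt{\rho Z}}{n}.$$

Thus in Theorem 3.4 a single run of DB-SCAN at this radius suffices.

## CONCLUSION AND FUTURE WORK

On regular, well-separated data, geometric modularity and DB-SCAN apply equivalent threshold tests to each pair of points, and both recovery guarantees follow from this. The argument needs every pair to be classified correctly. It would be interesting to obtain guarantees for data with outliers or overlapping clusters, where some terms of the objective have the wrong sign.

## REFERENCES

Margareta Ackerman and Sanjoy Dasgupta. Incremental clustering: The case for extra clusters. In *NIPS*, 2014. arXiv:1406.6398.

Anonymous. Clustering data with geometric modularity. Manuscript, n.d. Cited as [GM].

Sanjeev Arora, Wei Hu, and Pravesh K. Kothari. An analysis of the t-SNE algorithm for data visualization. In *COLT*, 2018. arXiv:1803.01768.

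Nikhil Bansal, Avrim Blum, and Shuchi Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

Martin Ester, Hans-Peter Kriegel, Jörg Sander, and Xiaowei Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 1996.

Martijn Gösgens, Remco van der Hofstad, and Nelly Litvak. The hyperspherical geometry of community detection: Modularity as a distance. *Journal of Machine Learning Research*, 24(112):1–36, 2023.

M. E. J. Newman. Modularity and community structure in networks. *Proceedings of the National Academy of Sciences*, 103(23):8577–8582, 2006.

Twan van Laarhoven and Elena Marchiori. Axioms for graph clustering quality functions. *Journal of Machine Learning Research*, 15, 2014. arXiv:1308.3383.

Nate Veldt, David F. Gleich, and Anthony Wirth. Unifying sparsest cut, cluster deletion, and modularity clustering objectives with correlation clustering. arXiv:1712.05825, 2017.

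## A PROOFS OF SECTION 3

*Proof of Lemma 3.3.* Two points of one cluster are each within $b/4$ of more than half of that cluster. So some point is within $b/4$ of both, and their distance is at most $b/2<r$. Two points of different clusters are at distance at least $(1+\gamma)b>r$. $\square$

*Proof of Theorem 3.2.* The numbers $D_i$, $D_j$ and the average $Z/n$ all lie in $[\eta^{-1}nb^2,\ \eta nb^2]$. Therefore

$$\frac{b^2}{4}\ <\ \rho\,\eta^{-3}b^2\ \le\ \rho\,\frac{D_iD_j}{Z}\ \le\ \rho\,\eta^{3}b^2\ <\ (1+\gamma)^2b^2, \tag{1}$$

that is, $r_{ij}\in I$. By Lemma 3.3, the terms $r_{ij}^2-d_{ij}$ selected by $\mathcal{C}$ are positive and all the others are negative. Any other partition omits a positive term or includes a negative one, so its score is strictly smaller. $\square$

*Proof of Theorem 3.4.* Take a radius $\varepsilon\in I$ from the set. By Lemma 3.3, each ball $B_\varepsilon(i)$ is the cluster of $i$. So every point is core, the arcs join exactly the pairs that share a cluster, and the output is $\mathcal{C}$. By Theorem 3.2, every different output has a smaller score. $\square$

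*Proof of Proposition 3.5.* An output component with at least two points contains two linked points. The core index $p$ that reaches them also reaches itself and all of $B_\varepsilon(p)$. So the component contains $B_\varepsilon(p)$ and has at least minPoints elements. A smallest cluster of $\mathcal{C}$ has at least two points by the separation condition, but fewer than minPoints. It is therefore not an output component. $\square$
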